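# When Do More Hiding Places Help the Searcher? Scattered and Clustered Errors in Unreliable Intelligence

Claude

*Autonomous unpublished manuscript*

**Abstract**

A target is equally likely to hide in any of $n$ cells. A searcher receives tips, each correct with a fixed probability $q>1/n$, and may engage one cell before the target attacks at an exponentially distributed time. We ask whether the target gains from an extra cell. If false tips are uniform and the searcher waits for at least one tip, any probabilities of interdiction and of wrong engagement attainable with $n$ cells can both be matched or improved with $n+1$ cells. The proof establishes that, for a class of monotone stopping rules, uniform false tips are at least as favorable as false tips that follow any other fixed distribution or reinforce one another. When a wrong engagement costs at least as much as an attack, the optimal cost is unimodal in $n$, and an explicit inequality decides whether one tip is enough.

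**Keywords:** whereabouts search, optimal stopping, multinomial selection, coupling

## 1 Introduction

During the 2002 sniper attacks around Washington, early reports of a white van were followed by many more. The attackers drove a blue sedan. False reports are especially harmful when they agree, because investigators read agreement as confirmation. A fugitive who prepares an additional hiding place therefore faces a tradeoff. His pursuers have one more location to rule out, but the false tips they receive are spread more thinly and corroborate one another less often.

We study this tradeoff in the model of Atkinson, Kress and Lange (2016), henceforth AKL. They solve the searcher's stopping problem for two cells and for infinitely many cells, and give bounds and heuristics in between. Their Section 7.2 shows numerically that the optimal cost can rise, stay flat or fall with the number of cells. It suggests, without proof, that the cost falls when the searcher collects at least two tips.

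We approach the matter through a broader question: with the reliability of tips held fixed, which pattern of errors is best for the searcher? For monotone rules, a class containing several standard selection procedures, we prove that uniform errors are best among all reinforcing error streams. An $n$-cell problem is an $(n+1)$-cell problem in which one wrong cell is never named. Hence, under a uniform prior, an extra cell cannot worsen the tradeoff between interdiction and wrong engagement for a searcher who waits for at least one tip.

Section 2 states the problem and Section 3 introduces monotone rules. Section 4 compares error streams. Section 5 treats the number of cells and determines the shape of the optimal cost when a wrong engagement costs at least as much as an attack. Section 6 considers other cost ratios, one range of which remains open. The proofs are in the Appendix.

## 2 The Problem

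The target's cell is uniformly distributed over $n$ cells. We call the other cells *decoys*. Each tip independently names the target's cell with probability $q$, where $1/n<q<1$, and each decoy with probability $r=(1-q)/(n-1)$. Tips arrive as a Poisson process and the attack time is exponential. The ratio of the attack rate to the tip rate is $\rho>0$, so the next tip precedes the attack with probability $\beta=1/(1+\rho)$.

At the start and after each tip, the searcher waits or engages a cell, possibly at random. The search ends with an interdiction (cost $0$), a wrong engagement (cost $1$) or an attack (cost $\alpha>0$). If $I$ and $F$ are the probabilities of the first two outcomes, the expected cost is

$$\alpha(1-I)+(1-\alpha)F. \tag{1}$$

A policy is *informed* if it waits for the first tip. Let $W_n$ be the least cost of an informed policy. Engaging blindly costs $1-1/n$, so the optimal cost is

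$$C_n=\min(1-1/n,\;W_n).$$

Our question is: *with $q$ and $\rho$ fixed, can an extra cell hurt an informed searcher?*

The closest classical results concern multinomial selection from a sample of fixed size. Kesten and Morse (1959) identify the least favorable configuration when the ratio of the two largest probabilities is bounded below. We fix the probability of the correct cell instead. For a fixed sample, Rinott's (1973) theorem on Schur-convex functions of multinomial counts then implies that uniform errors are best for the plurality rule. Couplings that preserve majorization at equal times are also standard for allocation processes (Azar et al., 1999). Example 1 below shows why majorization alone does not compare stopping rules.

Among recent papers, Corlay and Enttsel (2026) bound the error of count-based rules by pooling all wrong alternatives into one, an extreme case of the comparison made here. Huang et al. (2026) study rules that retain only the largest counts and obtain their stopping times as the error probability vanishes. We also discard the smallest count, but need an exact comparison. D'Archivio et al. (2026) compare plurality and first-repetition rules under one distribution, whereas we compare distributions under one rule.

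## 3 Mathematical Preliminaries

### 3.1 The Gain from Waiting

Let $\gamma=q/r>1$. If cell $i$ has received $s_i$ tips, its posterior probability $p_i$ is proportional to $\gamma^{s_i}$. A *leader* is a cell with the largest count. Label the cells so that cell 1 is a leader, and let $C(p)$ be the optimal cost from state $p$. Define

$$\Delta=\frac{(1-p_1)-C(p)}{p_1}\ \ge 0. \tag{2}$$

By the dynamic programming equation (AKL, equation (11)), it is optimal to engage a leader the first time that $\Delta=0$.

Two simple policies will recur. The *one-tip rule* engages the first cell named. Its cost,

$$K=(1-\beta)\alpha+\beta(1-q),$$

does not depend on $n$. The *first-repeat rule* engages the first cell to be named twice.

### 3.2 Monotone Rules

For vectors of equal length, write $z'\prec_w z$ if, for every $k$, the sum of the $k$ largest entries of $z'$ is at most that of $z$. This holds, for instance, if $z'$ is smaller in every coordinate, or has the same total spread more evenly.

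A *monotone rule* is given by sets $E_s\subseteq\{0,\dots,s-1\}^{n-1}$, $s\ge1$, such that for count vectors $z,z'$,

$$z\in E_s\ \text{ and }\ z'\prec_w z\quad\Longrightarrow\quad z'\in E_s.$$

A cell with $s$ tips *qualifies* when the counts of the other cells form a vector in $E_s$. The rule engages the first cell to qualify.

Examples include engaging the first cell to receive $k$ tips (Cacoullos and Sobel, 1966), the first to lead by $k$ tips (Alam, 1971), and the combination of these criteria (Ramey and Alam, 1979). Another is engaging a unique leader whose posterior probability exceeds a threshold.

**Proposition 1.** *If $\alpha\le1$, then $\Delta$ is a symmetric, convex, nondecreasing function of the odds $(p_2/p_1,\dots,p_n/p_1)$, and $W_n$ is attained by a monotone rule.*

The proof is in Appendix A. AKL establish the convexity of the engage region. The additional fact we need is that $\Delta$ is nondecreasing, and this is where $\alpha\le1$ enters.

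## 4 Scattered and Clustered Errors

We now allow other patterns of false tips. With $M$ decoys, an *error stream* is a random sequence in $\{1,\dots,M\}$ whose $i$th term is the decoy named by the $i$th false tip. The *uniform stream* has independent uniform terms.

A stream is *reinforcing* if, given its past, a decoy that has been named more often than another is at least as likely to be named next. We allow the decoys to be relabeled at random beforehand, since monotone rules ignore labels. Reinforcing streams include:

- independent draws from any fixed distribution on the decoys, with zero probabilities allowed (Appendix B.1);
- rumor models in which a decoy is named with probability proportional to a positive nondecreasing function of its count.

Evenly spread errors help the target's cell to qualify. The difficulty is that they can also help a decoy.

**Example 1:** The searcher engages a cell that leads by two, and the target's cell has received no tips. The decoy counts $(3,1,1,1)$ are more even than $(3,3,0,0)$. Yet a decoy qualifies in the first state and none does in the second.

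We overcome this by comparing the two streams after different numbers of false tips.

**Proposition 2.** *Let $x(i)$ be the vector of decoy counts, sorted in decreasing order, after $i$ terms of a reinforcing stream. Define $y(j)$ likewise for the uniform stream on the same number of decoys. The two processes can be coupled so that almost surely, for all $i,j\ge0$ and all ranks $k<l$,*

$$x_k(i)<y_k(j)\quad\Longrightarrow\quad x_l(i)\le y_l(j). \tag{3}$$

Appendix B constructs the coupling. Taking $i=j$ in (3) gives the familiar majorization. Taking $i\ne j$ gives more: whenever the leading decoy of the uniform stream reaches a given count, the leading decoy of the reinforcing stream has already reached it, and had no stronger rivals when it did so. These two consequences yield the next result, proved in Appendix C.

**Proposition 3.** *Fix a monotone rule and a reinforcing stream, and use the coupling of Proposition 2. For every pattern of true and false tips and every $t$:*

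1. *If the rule engages the target's cell by tip $t$ under the reinforcing stream, it does so by tip $t$ under the uniform stream.*
2. *If the rule engages a decoy by tip $t$ under the uniform stream, it does so by tip $t$ under the reinforcing stream.*

*Thus, if the error stream is independent of the pattern and the number of tips before the attack, the uniform stream both maximizes $I$ and minimizes $F$ among reinforcing streams.*

Proposition 3 requires neither an exponential attack time nor a constant reliability. Together with Proposition 1 and (1), it shows that for $\alpha\le1$ uniform errors are an optimistic assumption. If the errors are actually reinforcing, the rule that attains $W_n$ costs at least $W_n$.

Some restriction on the rule is necessary. Take $n=3$ and $q=0.4$, and engage the runner-up after very many tips. This rule almost always chooses correctly if every false tip names the same decoy, and almost never if false tips are uniform.

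## 5 The Number of Cells

### 5.1 Adding a Cell

A searcher facing $n+1$ cells can apply the optimal $n$-cell rule to the $n$ largest counts. If one decoy were never named, this would reproduce the $n$-cell problem. By Proposition 3, he does at least as well when all decoys are named equally often.

**Proposition 4.** *If $\alpha\le1$ and $n>1/q$, then $W_{n+1}\le W_n$. The inequality is strict if $W_n<K$.*

As $\alpha$ ranges over $(0,1)$, expression (1) gives every positive weighting of the two risks $1-I$ and $F$. We therefore obtain a statement that involves no costs and is not limited to monotone rules.

**Corollary 1.** *Let $n>1/q$. For every informed policy with $n$ cells and outcome probabilities $(I,F)$, there is a possibly randomized informed policy with $n+1$ cells whose outcome probabilities satisfy $I'\ge I$ and $F'\le F$.*

Both proofs are in Appendix D.

### 5.2 When One Tip Is Enough

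By Proposition 4, $W_n$ equals $K$ on an initial range of $n$ and decreases strictly afterwards. The end of this range can be found without solving the dynamic program. Let $G_n$ be $K$ minus the cost of the first-repeat rule. With $Z_t=tq+(n-t)r$,

$$G_n=\sum_{t=1}^{n}\beta^t q\,r^{t-1}\frac{(n-1)!}{(n-t)!}\left[\left(\beta+\frac{(1-\alpha)(1-\beta)}{q}\right)Z_t-1\right]. \tag{4}$$

**Proposition 5.** *If $\alpha\le1$, then $W_n=K$ if and only if $G_n\le0$.*

AKL compare these two rules as part of a heuristic for large $n$. For $\alpha\le1$, Proposition 5 shows that this comparison decides exactly, for every $n$, whether to stop after the first tip.

**Corollary 2.** *Let $\alpha\le1$. The integers $n>1/q$ with $G_n\le0$ form an initial segment, possibly empty or infinite. On this segment $C_n=\min(1-1/n,K)$. Beyond it, $C_n=W_n<K$ and $C_n$ is strictly decreasing. In particular, $C_n$ is unimodal in $n$.*

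Appendix E proves (4), Proposition 5 and Corollary 2.

**Example 2:** Let $q=0.4$, $\alpha=1$ and $\rho=0.25$. Then $K=0.68$, $G_{11}\approx-0.003$ and $G_{12}\approx0.001$. With three cells the searcher engages blindly, at cost $2/3$. With 4 to 11 cells he acts on the first tip, at cost $0.68$. From 12 cells on he seeks confirmation, and his cost decreases strictly. Its limit is $105/169\approx0.621$, by Proposition 6 below. A target who wants to maximize the searcher's cost should use between 4 and 11 cells.

## 6 General Cost Ratios

When $\alpha>1$, the coefficient of $F$ in (1) is negative. At a given interdiction probability, the searcher prefers a wrong engagement to an attack, so Corollary 1 no longer orders the costs. We can still compare every finite problem with the infinite one. Let

$$\eta=\frac{q}{\rho+q},\qquad W_\infty=\min\bigl(K,\ \alpha(1-\eta^2)\bigr),\qquad \alpha_0=\frac{1-q}{1-(1+\rho)\eta^2}.$$

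AKL show that $W_\infty$ is the least cost of an informed policy with infinitely many cells. The minimum equals $K$ exactly when $\alpha\ge\alpha_0$.

**Proposition 6.** *For every $\alpha>0$ and $n>1/q$ we have $W_n\ge W_\infty$, and $W_n\to W_\infty$ as $n\to\infty$. In particular, if $\alpha\ge\alpha_0$, then $W_n=K$ for every $n>1/q$.*

The proof is in Appendix F. Thus $W_n$ is nonincreasing in $n$ except possibly when $1<\alpha<\alpha_0$. We have not settled that range. It is empty when $\rho(\rho+q)\ge q(1-q)$, and in particular whenever $\rho\ge1/3$.

## 7 Summary and Conclusions

With a uniform prior and fixed reliability, an extra cell never worsens an informed searcher's tradeoff between interdiction and wrong engagement. The reason is that a monotone rule performs at least as well with uniform errors as with any reinforcing errors. When $\alpha\le1$, the optimal cost passes through at most three phases in a fixed order: it rises under blind engagement, is constant under the one-tip rule, and falls once the searcher seeks confirmation.

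Two questions remain. One is whether $W_n$ is monotone for $1<\alpha<\alpha_0$. The other is whether Proposition 4 holds when the attack hazard increases over time. In that case the engage region depends on time, and a state that qualifies now need not have qualified earlier.

# Appendix

## A Proposition 1: An Optimal Rule Is Monotone

Consider policies $\pi$ that depend only on future tips, including those that engage immediately. Let $c_j(\pi)$ be the expected cost of $\pi$ when the target is in cell $j$. Since $C(p)=\inf_\pi\sum_j p_jc_j(\pi)$, we have, with $o_j=p_j/p_1$,

$$\Delta(o)=\sup_\pi\Bigl\{\sum_{j=2}^n o_j\bigl(1-c_j(\pi)\bigr)-c_1(\pi)\Bigr\}. \tag{A.1}$$

This formula defines $\Delta$ for all $o\ge0$. If $\alpha\le1$, then $0\le c_j(\pi)\le1$. Hence $\Delta$ is a supremum of nondecreasing affine functions, and is nondecreasing and convex. It is symmetric because the set of policies is invariant under relabeling.

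For fixed $s$, the function $z\mapsto\Delta(\gamma^{z_1-s},\dots,\gamma^{z_{n-1}-s})$ is therefore symmetric, convex and nondecreasing. Every such function is nondecreasing with respect to $\prec_w$ (Marshall et al., 2011, Chapter 3). Let $E_s$ be its set of zeros in $\{0,\dots,s-1\}^{n-1}$. Since $\Delta\ge0$, these sets define a monotone rule.

An optimal informed policy engages a leader at the first tip $t\ge1$ after which $\Delta=0$. It remains to check that this leader is unique. If there were a tie, then $t\ge2$ and some leader was not named by tip $t$. That cell was already a leader after tip $t-1$, with no larger odds against it. Then $\Delta=0$ after tip $t-1$, a contradiction. The policy thus coincides with the rule $(E_s)$. ∎

## B Proposition 2: The Coupling

### B.1 Rates by Level

We first verify that independent draws from a fixed distribution are reinforcing. Assign the probabilities to the decoys by a uniformly random permutation, and condition on a history in which two decoys have counts $a>b$. Pair each assignment with the one that exchanges the probabilities $u,v$ of these decoys. Each pair contributes a nonnegative multiple of

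$$(u-v)(u^av^b-u^bv^a)\ge0$$

to the difference between their probabilities of being named next. Here $0^0=1$.

Now take any reinforcing stream and condition on its sorted history $x(0),\dots,x(i)$. For $a\ge1$, let $J_a$ be the number of decoys with count $a-1$. If $J_a>0$, let $J_a\nu_a$ be the conditional probability that the next term names one of them.

The numbers $\nu_a$ are nondecreasing over the levels with $J_a>0$. Indeed, the corresponding inequalities hold given the full history, and are preserved on averaging given the sorted history. For the remaining levels put $\nu_a=\max\{\nu_c:c<a,\ J_c>0\}$, with an empty maximum equal to zero. Setting $\nu_0=0$, we have

$$0=\nu_0\le\nu_1\le\nu_2\le\dots\le1,\qquad \sum_{a\ge1}J_a\nu_a=1. \tag{B.1}$$

### B.2 Construction

We use the random time change representation of Kurtz (1980), with one Poisson process for each level. Let $\Pi_1,\Pi_2,\dots$ be independent right-continuous Poisson processes of rate one. Put $X_0\equiv Y_0\equiv M$, and for $a\ge1$ define

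$$X_a(t)=\Pi_a(A_a(t)),\qquad A_a(t)=\int_0^t\nu_a(v)\bigl(X_{a-1}(v)-X_a(v)\bigr)\,dv,$$

$$Y_a(u)=\Pi_a(B_a(u)),\qquad B_a(u)=\int_0^u\bigl(Y_{a-1}(v)-Y_a(v)\bigr)\,dv.$$

Here $X_a$ and $Y_a$ count the decoys with at least $a$ tips, and $\nu_a(v)$ is evaluated at the history of the $X$ system up to time $v$.

Each system is solved one jump at a time. By memorylessness, its next jump occurs at level $a$ with probability proportional to the corresponding integrand. The total jump rates are $1$ and $M$, so each system has infinitely many jumps, but finitely many in bounded time. The successive states of $X$ and $Y$ therefore have the laws of $(x(i))$ and $(y(j))$, respectively.

### B.3 Comparison of the Levels

**Lemma 1.** *There are continuous piecewise linear functions $0\equiv\varphi_0\le\varphi_1\le\varphi_2\le\cdots$ on $[0,\infty)$, with $\varphi_a(0)=0$, such that for all $a$ and $t$,*

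$$Y_a(\varphi_a(t))=X_a(t),\qquad 0\le\dot\varphi_a(t)\le\nu_a(t).$$

*The dot denotes the right derivative.*

*Proof.* The assertions hold for $a=0$. Suppose $\varphi_{a-1}$ has been constructed. Put

$$J(t)=X_{a-1}(t)-X_a(t)\ge0,\qquad L(t,u)=Y_{a-1}(u)-X_a(t),$$

and

$$f(t,u)=\begin{cases}\nu_a(t)\,J(t)/L(t,u)&\text{if }L(t,u)>J(t),\\ \nu_a(t)&\text{otherwise.}\end{cases}$$

The jump times of the two systems divide the $(t,u)$ quadrant into rectangles $[t_i,t_{i+1})\times[u_j,u_{j+1})$. On each rectangle, $f$ is a constant in $[0,1]$. Starting at the origin, cross each rectangle with this slope. Only finitely many rectangles are met in bounded time. This defines a continuous piecewise linear $\varphi_a$ with $\dot\varphi_a(t)=f(t,\varphi_a(t))\in[0,\nu_a(t)]$.

We first show that $\varphi_a\ge\varphi_{a-1}$. Whenever $\varphi_a(t)\le\varphi_{a-1}(t)$,

$$Y_{a-1}(\varphi_a(t))\le Y_{a-1}(\varphi_{a-1}(t))=X_{a-1}(t).$$

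Hence $L\le J$ at that point, and (B.1) gives

$$\dot\varphi_a(t)=\nu_a(t)\ge\nu_{a-1}(t)\ge\dot\varphi_{a-1}(t).$$

The difference $\varphi_a-\varphi_{a-1}$ starts at zero and has a nonnegative right derivative whenever it is nonpositive. It therefore never becomes negative.

It follows that $L(t,\varphi_a(t))\ge J(t)$ for all $t$. In both cases of the definition of $f$, we then have

$$L(t,\varphi_a(t))\,\dot\varphi_a(t)=\nu_a(t)J(t). \tag{B.2}$$

Suppose that $B_a(\varphi_a(t))=A_a(t)$ when the curve enters a rectangle, as is true at the origin. Both systems use the same process $\Pi_a$, so $Y_a(\varphi_a(t))=X_a(t)$ at entry. This equality persists while the curve stays in the rectangle, because neither system jumps there. During that time, the right derivatives of $B_a(\varphi_a(t))$ and $A_a(t)$ are the two sides of (B.2). By continuity, the two functions still agree on entry to the next rectangle. Induction over the rectangles completes the proof. ∎

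Let $a<b$ and suppose $X_a(t)>Y_a(u)$. By Lemma 1, $u<\varphi_a(t)\le\varphi_b(t)$, and so

$$Y_b(u)\le Y_b(\varphi_b(t))=X_b(t). \tag{B.3}$$

Now suppose (3) fails, so that $x_k(i)<y_k(j)$ and $x_l(i)>y_l(j)$ for some $k<l$. Choose times $t,u$ at which the systems are in states $x(i)$ and $y(j)$. Set $a=x_l(i)$ and $b=y_k(j)$. Then $1\le a\le x_k(i)<b$, and

$$X_a(t)\ge l>Y_a(u),\qquad Y_b(u)\ge k>X_b(t).$$

This contradicts (B.3) and proves Proposition 2. ∎

## C Proposition 3: Uniform Errors Are Best

We derive two consequences of (3). First, the differences $x_k(j)-y_k(j)$ sum to zero, and no negative difference precedes a positive one. Their partial sums are therefore nonnegative, so

$$y(j)\prec_w x(j)\quad\text{for all }j. \tag{C.1}$$

Second, let $j\ge1$ and let $i$ be the first index with $x_1(i)=y_1(j)$. By (C.1), this index exists and $i\le j$. Since $x_1(i-1)<y_1(j)$, condition (3) gives $x_l(i-1)\le y_l(j)$ for all $l\ge2$. Term $i$ changes only the first sorted coordinate. Hence

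$$i\le j,\qquad x_1(i)=y_1(j),\qquad x_l(i)\le y_l(j)\quad(l\ge2). \tag{C.2}$$

Use the same pattern of true and false tips with both streams, and let the tips continue indefinitely. For the reinforcing stream, let $T_+$ be the first tip at which the target's cell qualifies, and $T_-$ the first at which a decoy qualifies. Either may be infinite. They cannot be equal and finite, because a qualifying cell is the unique leader. Define $U_+$ and $U_-$ likewise for the uniform stream.

The target's count is the same in both runs. By (C.1), whenever it qualifies in the reinforcing run, it also qualifies in the uniform run. Thus $U_+\le T_+$.

Suppose a decoy qualifies in the uniform run at tip $t$, when $j$ false tips have arrived. Take $i$ from (C.2), and let $t'\le t$ be the position of the $i$th false tip. At tip $t'$, the leading decoy in the reinforcing run has count $y_1(j)$. The other decoys have counts at most $y_2(j),\dots,y_M(j)$, and the target's count is at most its value at tip $t$. That decoy therefore qualifies. Thus $T_-\le U_-$.

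If $T_+<T_-$, then $U_+\le T_+<T_-\le U_-$, which proves part 1. If $U_-<U_+$, then $T_-\le U_-<U_+\le T_+$, which proves part 2. The last assertion follows by taking $t$ to be the number of tips before the attack and averaging. ∎

## D Proposition 4 and Corollary 1: Adding a Cell

### D.1 Proposition 4

Let $(E_s)$ be the $n$-cell rule of Appendix A. For $n+1$ cells, let $E'_s$ consist of the vectors in $\{0,\dots,s-1\}^n$ whose $n-1$ largest entries form a vector in $E_s$. Deleting the smallest entry preserves $\prec_w$, so $(E'_s)$ is a monotone rule.

Consider the stream on $n$ decoys that never names one decoy and is uniform on the others. It is reinforcing by Appendix B.1. The silent decoy has count zero, so under this stream $(E'_s)$ acts exactly as $(E_s)$ does with $n$ cells. Its expected cost is $W_n$.

Couple this run with the uniform run, using the same pattern and attack time. The costs of interdiction, attack and wrong engagement satisfy $0<\alpha\le1$. By Proposition 3, the uniform run costs no more on every sample path. Hence $W_{n+1}\le W_n$.

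Now suppose $W_n<K$, so that $E_1$ is empty. Waiting costs at least $(1-\beta)\alpha$, so engaging is optimal whenever $1-p_1\le(1-\beta)\alpha$. Any fixed vector therefore belongs to $E_s$ for all large $s$. Let $k\ge2$ be the least index with $E_k$ nonempty. By monotonicity, $E_k$ contains the zero vector.

In the coupling,

$$\mathbf P[x_1(k)=k]=(n-1)^{1-k}>n^{1-k}=\mathbf P[y_1(k)=k].$$

The event $x_1(k)=k>y_1(k)$ thus has positive probability. Independently, with positive probability the first $k$ tips are false, a sufficiently long fixed run of true tips follows, and no attack intervenes. When both events occur, the reinforcing run engages a decoy at tip $k$. In the uniform run no decoy reaches count $k$ before the target's cell qualifies. The costs are $1$ and $0$, respectively, so $W_{n+1}<W_n$. ∎

### D.2 Corollary 1

Let $\mathcal P$ be the set of pairs $(I',F')$ attained by informed policies with $n+1$ cells. It is convex, because the searcher may randomize between policies.

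It is also compact. A policy assigns a distribution over finitely many actions to each finite tip history, so policies form a compact product space. The probabilities $I'$ and $F'$ are continuous on this space, because engagements after tip $t$ contribute at most $\beta^t$.

Suppose $\mathcal P$ does not meet the quadrant $\{I'\ge I,\ F'\le F\}$. Strict separation gives $\lambda_1,\lambda_2\ge0$ and $\varepsilon>0$ such that

$$\lambda_1(1-I')+\lambda_2F'\ge\lambda_1(1-I)+\lambda_2F+\varepsilon\quad\text{on }\mathcal P.$$

After a small perturbation and rescaling, with a new $\varepsilon>0$, we may take $(\lambda_1,\lambda_2)=(\alpha,1-\alpha)$ for some $\alpha\in(0,1)$. By (1), $W_{n+1}>W_n$ for this $\alpha$, contradicting Proposition 4. ∎

## E Proposition 5 and Corollary 2: One Tip

Define the *reward* of a policy as $\alpha$ minus its cost. If the policy plans to engage at tip $\tau$, its reward is

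$$\mathbf E\bigl[\beta^\tau(\mathbf 1\{\text{correct}\}+\alpha-1)\bigr],\qquad \beta^\infty=0. \tag{E.1}$$

Let $\sigma\in\{2,\dots,n+1\}$ be the position of the first repeated tip.

### E.1 Equation (4)

For $1\le t\le n$, the probability that $\sigma>t$ and the first tip is true is

$$u_t=q\,r^{t-1}\frac{(n-1)!}{(n-t)!}.$$

Given $t$ distinct tips, each named cell has posterior probability $q/Z_t$ and each unnamed cell has $r/Z_t$. Hence $\mathbf P[\sigma>t]=u_tZ_t/q$.

Compare engaging a leader at tip $\min(\sigma,t)$ with doing so at tip $\min(\sigma,t+1)$. The two policies differ only on $\{\sigma>t\}$. The probability that this event occurs and the choice is correct is $u_t$ for the first policy. For the second it is $u_t(tq+(n-t)r)=u_tZ_t$, where the two terms correspond to a repeated cell and a new cell. By (E.1), the gain in reward is

$$\beta^{t+1}u_t\Bigl(Z_t+\frac{(\alpha-1)Z_t}{q}\Bigr)-\beta^tu_t\Bigl(1+\frac{(\alpha-1)Z_t}{q}\Bigr).$$

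Summing over $t=1,\dots,n$ gives (4).

### E.2 Proposition 5

If $G_n>0$, the first-repeat rule shows that $W_n<K$.

For the converse, let $\delta=\Delta(\gamma^{-1},\dots,\gamma^{-1})$ be the value of $\Delta$ after one tip. By (2), $K-W_n=\beta q\delta$. Suppose that $G_n\le0$ and $\delta>0$.

The optimal rule of Appendix A then waits after the first tip. It never engages at a tie, so it waits at least until tip $\sigma$. Let $p_\sigma$ be the leader's posterior probability at that tip, and let $\Delta_\sigma$ be the corresponding value of $\Delta$. Comparing the optimal rule with the first-repeat rule gives

$$\beta q\delta=G_n+\mathbf E[\beta^\sigma p_\sigma\Delta_\sigma]. \tag{E.2}$$

At tip $\sigma$ all odds are at most $1/\gamma$, so $\Delta_\sigma\le\delta$ by Proposition 1. With positive probability $\sigma=2$, and then all odds equal $\gamma^{-2}$. In that case (A.1) and $c_1(\pi)\ge0$ give $\Delta_\sigma\le\delta/\gamma<\delta$.

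Furthermore, by (E.1),

$$G_n=\mathbf E[\beta^\sigma p_\sigma]-\beta q+(1-\alpha)\bigl(\beta-\mathbf E[\beta^\sigma]\bigr).$$

The last term is nonnegative, so $G_n\le0$ implies $\mathbf E[\beta^\sigma p_\sigma]\le\beta q$. The right side of (E.2) is therefore strictly less than $\beta q\delta$, a contradiction. Hence $G_n\le0$ implies $\delta=0$ and $W_n=K$. ∎

### E.3 Corollary 2

By Propositions 4 and 5, the set $\{n:G_n\le0\}=\{n:W_n=K\}$ is an initial segment. On it, $C_n=\min(1-1/n,K)$, which is nondecreasing.

Beyond the segment, $\delta>0$. Proposition 1 then gives $\Delta(1,\dots,1)\ge\delta>0$, so blind engagement is not optimal. Hence $C_n=W_n<K$, and this decreases strictly by Proposition 4. A nondecreasing sequence followed by a decreasing one is unimodal. ∎

## F Proposition 6: Comparison with Infinitely Many Cells

We use the reward (E.1), and may restrict attention to policies that engage a leader. Note that $q\eta+(1-q)\eta^2=(1+\rho)\eta^2$.

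First let $\alpha\le\alpha_0$. This condition is equivalent to

$$\alpha-1+q\le\alpha q\eta+\alpha(1-q)\eta^2. \tag{F.1}$$

Bounding $\alpha q\eta$ by $\alpha q$ and dividing by $1-q$ gives

$$\alpha-1\le\alpha\eta^2. \tag{F.2}$$

Let $S_t$ be the number of true tips among the first $t$, and put

$$H_t=\alpha\beta^t\eta^{\max(2-S_t,\,0)}.$$

Since $\beta(q/\eta+1-q)=1$, the process $H_t$ is a bounded supermartingale given the target's cell. It tends to zero, so $\mathbf E[H_\tau]\le\alpha\eta^2$ for every stopping time $\tau$. We show that, given any $t\ge1$ tips, the expected reward from engaging a leader is at most the conditional expectation of $H_t$.

Suppose the leader has at least two tips. If it contains the target, the reward is $\alpha\beta^t=H_t$. Otherwise the reward is $(\alpha-1)\beta^t\le H_t$, by (F.2).

Suppose instead that the $t$ tips are distinct. The conditional expectation of the reward minus $H_t$ is $\beta^t/Z_t$ times

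$$(\alpha-1)Z_t+q-\alpha\eta\,tq-\alpha\eta^2(n-t)r.$$

At $t=1$ this expression is nonpositive by (F.1). By (F.2), its increment in $t$ is

$$(\alpha-1)(q-r)-\alpha\eta q+\alpha\eta^2r\le\alpha q(\eta^2-\eta)\le0.$$

It is therefore nonpositive for all $t\le n$. Every informed policy thus has reward at most $\alpha\eta^2$, so $W_n\ge\alpha(1-\eta^2)=W_\infty$.

At $\alpha=\alpha_0$ this bound equals $K$, so the one-tip rule is optimal among informed policies. For a fixed informed policy, the reward in excess of the one-tip reward is

$$I-\beta q+(\alpha-1)(I+F-\beta).$$

This is nonincreasing in $\alpha$, because $I+F\le\beta$. Hence $W_n=K=W_\infty$ for all $\alpha\ge\alpha_0$.

Finally, the probability that a decoy is named twice among the first $t$ tips is at most $\binom t2/(n-1)$. As $n\to\infty$, the first-repeat rule therefore stops at the second true tip with probability tending to one. The position $\tau$ of that tip satisfies $\mathbf E[\beta^\tau]=\eta^2$, so the cost of the rule tends to $\alpha(1-\eta^2)$. Together with $W_n\le K$ and the lower bound, this gives $W_n\to W_\infty$. ∎
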